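# Sharp excess risk bounds for joint empirical risk minimization with instance-dependent positive-unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive-unlabeled (PU) learning only some positive examples carry a label, and the chance of being labeled may depend on the features. We consider the model in which this chance and the posterior probability are both logistic. For $n$ observations of $p$ sub-Gaussian features, Rejchel, Teisseyre and Mielniczuk showed that the minimizer of the joint empirical risk over an $l_1$ ball of radius $r$ has excess risk of order at most $r\sqrt{\log p/n}$. Under the same assumptions we prove a bound with exponential tails which, for $p\le n$, is at most $(p+r\sqrt p)/n$ up to logarithmic factors. We also prove a lower bound for all estimators of the parameters. After truncation at one, the two bounds agree up to constants, logarithms included, except in a narrow range where they differ by a factor of order at most $\sqrt{\log(e+n/p)}$. This yields a necessary and sufficient condition for risk consistency. For fixed $p\ge3$ the admissible radius is exactly $o(n/\sqrt{\log n})$, whereas $n^{1/2-\eta}$ was known to suffice.

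**Keywords:** positive-unlabeled learning, propensity score, empirical risk minimization, minimax rate, risk consistency

## 1. Introduction

### 1.1. PU learning

A PU data set consists of labeled examples, all of which are positive, and unlabeled examples from both classes [2]. Such data arise when, for instance, a disease is recorded only for patients who seek a diagnosis. The probability that a positive example receives a label is called the propensity score. When it depends on the features, it has to be estimated together with the posterior probability of the positive class.

The observed labels depend only on the product of these two functions. Even if both are logistic, the risk is not convex and its curvature may vanish at the true parameter. The usual arguments leading to fast rates therefore do not apply.

### 1.2. Related works

The model with two logistic functions was studied in [4], where a generalization bound of square-root order is given, and in [3], where identifiability and consistency of local likelihood maximizers are proved. The closest work is that of Rejchel, Teisseyre and Mielniczuk [1]. Their Theorem 1 says that the minimizer over an $l_1$ ball of radius $r$ around the true parameter has, with probability at least $1-\delta$, excess risk at most
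$$\frac{32\mu r}{\delta}\sqrt{\frac{\log p}{n}},\tag{1}$$
where $\mu$ is the sub-Gaussian parameter of the features. Their Theorem 2 deduces risk consistency for radii $C(n/\log p)^{1/2-\eta}$. We know of no later improvement, and of no lower bound for this model. The nearly optimal classification bounds in [5] require a known propensity score.

For least squares over an $l_1$ ball or a convex hull the optimal rates are well understood [6, 7, 8, 9], and the first term of our bounds has the same form. For ordinary logistic regression, sharp excess risk bounds under regular designs are given in [10], and sharp bounds on the in-sample likelihood ratio under arbitrary designs in [11]. Lower bounds for the logistic loss that grow with the radius appear in [12]. All these problems are convex. For mixtures of logistic regressions, [13] obtains a squared error of order $(\log n)^{p+1}/n$ in fixed dimension by polynomial approximation of the sigmoid, a device which we also use.

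Our upper bound builds on offset and local Rademacher complexities [14, 15], Maurey's sampling method [16] and its localized use in [9]. As in [1], we apply vector contraction [18]. The lower bound hides one missing point among many unobserved ones, an idea known from proper PAC learning [17].

### 1.3. Contribution

We keep the estimators and the assumptions of [1]. In particular, we impose no eigenvalue, sparsity or separation condition. The results are the following.

1. We replace (1) by a bound which is never larger in order, and is smaller by a power of $n$ in a wide range of parameters (Theorem 1). It also covers approximate minimizers.
2. We prove a lower bound for all estimators of the parameters (Theorem 2). It determines the minimax rate whenever $p$ and $\mu r$ grow as powers of $n$, and in many other cases. A term of order $\mu r\sqrt p/n$, with explicit logarithmic factors, turns out to be unavoidable.
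3. We give a necessary and sufficient condition for uniform risk consistency, valid for any growth of $p$ (Theorem 3).

## 2. Positive-unlabeled learning via joint risk minimization

### 2.1. Preliminaries

Let $X\in\mathbb R^p$ be the feature vector, $Y\in\{0,1\}$ the hidden class and $S\in\{0,1\}$ the label indicator, with $S\le Y$. We observe $n$ independent copies $Z_i=(X_i,S_i)$ of $(X,S)$. With $y(x)=P(Y=1|X=x)$ and $e(x)=P(S=1|Y=1,X=x)$, we have $P(S=1|X=x)=y(x)e(x)$. Let $\sigma(u)=1/(1+e^{-u})$.

**Assumption 1.** $y(x)=\sigma(\beta_*^Tx)$ and $e(x)=\sigma(\gamma_*^Tx)$, where $|\beta_*|_1>|\gamma_*|_1$.

Write $\theta=(\beta,\gamma)$, $\theta_*=(\beta_*,\gamma_*)$ and $s_\theta(x)=\sigma(\beta^Tx)\sigma(\gamma^Tx)$. The loss is
$$\phi(a,b,s)=-s\log[\sigma(a)\sigma(b)]-(1-s)\log[1-\sigma(a)\sigma(b)].$$
The risk is $Q(\theta)=\mathbb E\phi(\beta^TX,\gamma^TX,S)$, and $Q_n(\theta)$ is the corresponding sample mean. The excess risk equals
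$$R(\theta)=Q(\theta)-Q(\theta_*)=\mathbb E\,\mathrm{kl}(s_{\theta_*}(X),s_\theta(X)),$$
where kl is the Kullback–Leibler divergence between Bernoulli distributions.

The letters $C,c$ denote positive absolute constants which may change from line to line, and $a\wedge b=\min(a,b)$. We write $Pf$ and $P_nf$ for the expectation and the sample mean of $f$, and $\varepsilon_i$ for independent Rademacher signs. Table 1 defines the quantities appearing in the bounds. In it, $B>0$ is the radius multiplied by $\mu$, and $\delta\in(0,1)$.

*Table 1. Summary of notation.*

| Notation | Meaning |
|---|---|
| $t$ | $\log(e/\delta)$ |
| $L$ | $\log(e+n/p)$ |
| $\ell$ | $\log\big(e+p/(1+B\sqrt n)\big)$ |
| $\kappa$ | $\log\big(e+L/\log(e+\sqrt p/B)\big)$ |
| $\Psi$ | $(p/n)\wedge B\sqrt{\ell/n}$ |
| $\Lambda$ | $\sqrt{pL(p\wedge L)}/n$ if $p\le n$, and $\sqrt{\log(e+p/n)/n}$ if $p>n$ |
| $\Gamma$ | $B\sqrt{t/n}\ \wedge\ (t/n)\big(1+B\sqrt{\log(e+n/t)}\big)$ |

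### 2.2. Theoretical analysis for risk minimizers

**Assumption 2.** There is $\mu>0$ such that $\mathbb E\exp(uX_{ij})\le\exp(\mu^2u^2/2)$ for all $i,j$ and $u\in\mathbb R$.

As in [1], consider arbitrary minimizers
$$\hat\theta\in\arg\min_{|\theta-\theta_*|_1\le r}Q_n(\theta),\qquad \tilde\theta\in\arg\min_{|\theta|_1\le w}Q_n(\theta).$$
Let $\mathcal P$ be the family of distributions which satisfy Assumptions 1 and 2, have $\mathbb EXX^T$ positive definite, and have $|\theta_*|_1\le w$. An estimator is any measurable function of the data with values in $\mathbb R^{2p}$. Define
$$\overline\rho(B)=\Big(\frac{\kappa p}{n}\wedge B\sqrt{\frac\ell n}\Big)+B\Lambda+\Gamma,\qquad
\underline\rho(B)=\Psi+\Big(B\Lambda\wedge\frac{B^2L}{n}\Big)+\Gamma .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r>0$, $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ with $|\theta-\theta_*|_1\le r$ satisfies*
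$$R(\theta)\le\max\big\{C\overline\rho(\mu r),\ 4[Q_n(\theta)-Q_n(\theta_*)]\big\}.$$
*In particular, $P(R(\hat\theta)\le C\overline\rho(\mu r))\ge1-\delta$. If $|\theta_*|_1\le w$, then also $P(R(\tilde\theta)\le C\overline\rho(\mu w))\ge1-\delta$.*

**Theorem 2.** *Let $p\ge3$, $B=\mu w\ge1$ and $\delta\le1/4$. For every estimator $\check\theta$ there is a distribution in $\mathcal P$ under which*
$$P\big(R(\check\theta)>c\,(1\wedge\underline\rho(B))\big)>\delta.\tag{2}$$
*Moreover, $1\wedge\overline\rho(B)\le C\sqrt L\,(1\wedge\underline\rho(B))$. For any $a\in(0,1]$, the factor $\sqrt L$ can be replaced by $1/a$ unless*
$$1/a<p/B^2<(n/p)^a.\tag{3}$$

The truncation at one is needed, because the estimator $\check\theta=0$ has excess risk at most $\log4$.

**Theorem 3.** *Let $p\ge3$ and $B=\mu w\ge1$ depend on $n$ in any way.*

*(a) If $B\Lambda\to0$, then $\sup_{\mathcal P}P(R(\tilde\theta)>\epsilon)\to0$ for every $\epsilon>0$.*

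*(b) Otherwise there is $\epsilon>0$ such that $\limsup_n\sup_{\mathcal P}P(R(\check\theta)>\epsilon)\ge1/4$ for every sequence of estimators.*

We will repeatedly use $1\le\kappa\le C\sqrt L$ and the inequalities
$$\sqrt{pL}/n\le\Lambda\le\sqrt p\,L/n\le C/\sqrt n\qquad(p\le n),\tag{4}$$
$$1\wedge B\Lambda\le C(1\wedge\Psi)\qquad(p>n).\tag{5}$$
To see (5), note that $\log(e+p/n)\le2\ell$ if $B\le\sqrt n$, and $\Psi\ge1$ otherwise.

*Proof of Theorem 3.* (a) By Theorem 1 it suffices to show that $\overline\rho(B)\to0$ for fixed $\delta$. Since $pL$ increases with $p$, we have $n\Lambda\ge c\sqrt{\log(e+n)}$, so $\Gamma\le CtB\Lambda\to0$. For the first term of $\overline\rho$ we pass to subsequences. If $p/n\to0$, then $\kappa p/n\le C\sqrt L\,p/n\to0$. If $p/n$ stays away from zero, put $x=B/\sqrt n$. Then $B\Lambda\to0$ gives $x\sqrt{\log(e+p/n)}\to0$. Eventually $\ell\le\log(e+p/n)+\log(1/x)$, so $x\sqrt\ell\to0$.

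(b) Take a subsequence along which $B\Lambda$ stays away from zero. For $p\le n$, (4) gives $B^2L/n\ge c(B\Lambda)^2$. For $p>n$ we use (5). In both cases $\underline\rho(B)$ stays away from zero, and we apply Theorem 2 with $\delta=1/4$. ∎

We always have $\overline\rho(B)\le CB\sqrt{(\log(2p)+t)/n}$. Thus for $p\ge2$ Theorem 1 implies (1) up to a constant, and it replaces the factor $1/\delta$ by an additive term. For fixed $\delta$, Theorems 1 and 2 give the following minimax rates, truncated at one.

| Range ($p\ge3$, $B\ge1$) | Minimax excess risk |
|---|---|
| $p\le B^2\wedge n$ | $B\sqrt{pL(p\wedge L)}/n$ |
| $B^2(n/p)^a\le p\le B\sqrt n\wedge n$, with $a>0$ fixed | $p/n$ |
| $p\ge B\sqrt n$ | $B\sqrt{\ell/n}$ |

For fixed $p$ and $B$ the rate is $\sqrt{\log n}/n$, while (1) gives $n^{-1/2}$. For $p=\sqrt n$ and $B=n^{0.6}$ it is $n^{-0.15}\log n$, while (1) diverges. By Theorem 3, for fixed $\mu$ the exact condition for consistency is
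$$w=o\Big(\frac{n}{\sqrt{pL(p\wedge L)}}\Big)\ \text{ if }p\le n,\qquad w=o\Big(\sqrt{\frac{n}{\log(e+p/n)}}\Big)\ \text{ if }p>n.$$

We turn to the proof of Theorem 1. After rescaling $X$ and $\theta$, **we assume from now on that $\mu=1$.** Let $\Theta=\{\theta:|\theta-\theta_*|_1\le B\}$ and
$$f_\theta(x,s)=\phi(\beta^Tx,\gamma^Tx,s)-\phi(\beta_*^Tx,\gamma_*^Tx,s).$$
Both partial derivatives of $\phi$ are bounded by one in absolute value, so
$$|f_\theta-f_{\theta'}|\le\Delta_{\theta-\theta'}(x):=|(\beta-\beta')^Tx|+|(\gamma-\gamma')^Tx|.\tag{6}$$
Put $H(u)=u^2\wedge|u|$ and $\tau=1/200$. The main step is the next lemma, which is proved in Appendix B. The standard inequalities (I1)–(I4) are recalled in Appendix A.

**Lemma 1.** *Under Assumption 2,*
$$\Omega:=\frac1n\mathbb E\sup_{\theta\in\Theta}\sum_{i=1}^n\big[\varepsilon_if_\theta(Z_i)-\tau H(f_\theta(Z_i))\big]\le C\Big(\frac{\kappa p}n\wedge B\sqrt{\frac\ell n}\Big)+CB\Lambda .$$

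*Proof of Theorem 1.* By (6), $|f_\theta|\le B\sum_j\alpha_j|x_j|$ for some probability weights $\alpha_j$ depending on $\theta$. Hence $R(\theta)\le B$ and $Pf_\theta^2\le B^2$. If $t>n$ or $\log p>n$, then $\overline\rho\ge B/2$ and there is nothing to prove. We exclude these cases. Then
$$B\frac tn\sqrt{\log(e+n/t)}\le C\Gamma,\qquad \frac{\log p}n\le C\Lambda.\tag{7}$$

*Localization.* Since $e^{-f_\theta}$ is a likelihood ratio, $Pe^{-f_\theta}=1$. Also $e^{-u}-1+u\ge H(u)/3$ for all real $u$. Therefore
$$PH(f_\theta)\le3R(\theta).\tag{8}$$
Let $\mathcal F(a)=\{f_\theta:\theta\in\Theta,\ R(\theta)\le a\}$ and $\mathcal R(a)=\mathbb E\sup_{\mathcal F(a)}n^{-1}\sum_i\varepsilon_if(Z_i)<\infty$. The function $H$ is 2-Lipschitz, so (I1) and (8) give
$$\mathcal R(a)\le\Omega+\tau\,\mathbb E\sup_{\mathcal F(a)}P_nH(f)\le\Omega+\tau\,(3a+4\mathcal R(a)).$$
Thus $\mathcal R(a)\le2\Omega+6\tau a$.

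*Truncation.* Put $t'=t+\log p$ and $M=B\sqrt{2\log(e+n/t')}$. Let $\bar f$ be $f$ clipped to $[-M,M]$, and let $\zeta_j=(|x_j|-M/B)_+$. By convexity, $|f_\theta-\bar f_\theta|\le B\sum_j\alpha_j\zeta_j$. Assumption 2 yields
$$Pe^{\zeta_j}-1\le2\int_0^\infty e^{u-(M/B+u)^2/2}\,du\le Ct'/n .$$
Hence $P\zeta_j\le Ct'/n$. By the exponential Markov inequality, $P_n\zeta_j\le(C+1)t'/n$ with probability at least $1-e^{-t'}$. A union bound and (7) show that, with probability at least $1-e^{-t}$,
$$\sup_{\theta\in\Theta}(P+P_n)|f_\theta-\bar f_\theta|\le CBt'/n\le C\overline\rho.\tag{9}$$

*Peeling.* Let $a_l=2^lC_1\overline\rho$, with $C_1$ chosen below. Since $\bar f^2\le(1+M)H(f)$, on $\mathcal F(a_l)$ we have $P\bar f^2\le v_l:=B^2\wedge3(1+M)a_l$. For $l\ge1$,
$$\sqrt{2v_l2^lt/n}\le a_l/8+C2^l\Gamma.$$
By (I1), (I2), (7) and Lemma 1, with probability at least $1-e^{-2^lt}$,
$$\sup_{\mathcal F(a_l)}(P-P_n)\bar f\le4\mathcal R(a_l)+\sqrt{2v_l2^lt/n}+CM2^lt/n\le a_l/4+C2^l\overline\rho .$$
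These events for all $l\ge1$, together with (9), hold with probability at least $1-2e^{-t}\ge1-\delta$. If $C_1$ is large enough, they imply $\sup_{\mathcal F(a_l)}(P-P_n)f\le3a_l/8$ for all $l\ge1$.

Suppose now that $R(\theta)>a_0$, and choose $l\ge1$ with $a_l/2<R(\theta)\le a_l$. Then $R(\theta)-P_nf_\theta\le3R(\theta)/4$, that is, $R(\theta)\le4P_nf_\theta$. This proves the first claim, and the claim on $\hat\theta$ follows. For $\tilde\theta$ we take $r=2w$ and use $\overline\rho(2B)\le C\overline\rho(B)$. ∎

## 3. Lower bound

### 3.1. Construction of the distributions

At a point where the two linear predictors equal $1$ and $-1$, the labels do not reveal which of them equals $1$. An estimator of $\theta$ must nevertheless make this choice. We place many such *anchor* points and add *rare* points, so that every possible set of choices leads to a large loss at some rare point. The rare point belonging to the true choice is absent from the distribution, but this absence is hard to detect.

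Let $q\ge2$ be even. Let $\mathcal C\subset\{\pm1\}^q$ be a maximal set which contains two orthogonal vectors and whose distinct elements satisfy $|v^Tv'|\le q/4$. By maximality and Hoeffding's inequality, $N=|\mathcal C|$ satisfies $2Ne^{-q/32}\ge1$. As $N\ge2$, we get $\log N\ge q/64$. Put
$$\mathcal V=\mathcal C\cup\{\eta/2:\ \eta\in\{\pm1\}^q,\ |\eta^Tv|<q/2\text{ for all }v\in\mathcal C\}.$$
Then $|\mathcal V|\le2^q$, and two properties follow directly from the definition.

* (V1) If $v\in\mathcal C$ and $v'\in\mathcal V\setminus\{v\}$, then $|v^Tv'|\le q/4$.
* (V2) For each $\eta\in\{\pm1\}^q$ there is $v\in\mathcal V$ with $|\eta^Tv|\ge q/2$.

Let $k$ be a power of two and let $u_1,\dots,u_k\in\{\pm1\}^k$ be orthogonal. For $m,\lambda>0$ set
$$\alpha=\frac B{4\sqrt k},\qquad T=m\alpha,\qquad \pi_0=\tfrac12e^{-(q/\alpha)^2},$$
and assume that
$$kq\le p-1,\qquad T\ge32q,\qquad k2^q\lambda/n\le\tfrac12e^{-m^2}.\tag{10}$$
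We work in $\mathbb R\times\mathbb R^{kq}$ and set any remaining coordinates to zero. For $b\le k$, $l\le q$ and $v\in\mathcal V$, the anchors and the rare points are
$$z_0=(1/\alpha,\,0),\qquad z_{b,l}=\big(0,\,(q/\alpha)\,u_b\otimes\mathbf e_l\big),$$
$$x_{b,v}=m\big(\tfrac38,\,u_b\otimes v\big)=T\Big(\tfrac38z_0+\frac1q\sum_lv_lz_{b,l}\Big),$$
where $\mathbf e_l$ are the standard basis vectors.

For $\omega=(\omega_1,\dots,\omega_k)\in\mathcal C^k$ we define a distribution $P_\omega$. First draw

* $z_0$ with probability $\pi_0/2$;
* each $z_{b,l}$ with probability $\pi_0/(2kq)$;
* each $x_{b,v}$ with $v\ne\omega_b$ with probability $\lambda/n$;
* the origin with the remaining probability.

Multiplying the result by an independent random sign gives $X$. The true parameters are
$$\beta_*=(\alpha,d),\qquad\gamma_*=(\alpha,-d),\qquad d=\frac\alpha{kq}\sum_bu_b\otimes\omega_b .$$

Since $|d|_2=\alpha/\sqrt q$, we have $|d|_1\le\alpha\sqrt k$ and $|\theta_*|_1\le B$. By (10) and the choice of $\pi_0$, every coordinate $\xi$ of $X$ satisfies $\mathbb Ee^{\xi^2}\le2$. Hence $\mathbb E\xi^{2j}\le j!$. By symmetry, $\mathbb Ee^{u\xi}\le\sum_ju^{2j}j!/(2j)!\le e^{u^2/2}$, so Assumption 2 holds.

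The pair of true linear predictors is $(1,1)$ at $z_0$ and $\pm(1,-1)$ at $z_{b,l}$. Therefore the labels at the anchors have the same distribution for all $\omega$. At $x_{b,v}$ the predictors are $T(3/8\pm\omega_b^Tv/q)$. By (V1), both are at least $T/8$ if $v\ne\omega_b$.

**Lemma 2.** *There are measurable maps $v_b:\mathbb R^{2p}\to\mathcal V$, not depending on $\omega$, such that under every $P_\omega$ and for all $\theta$*
$$R(\theta)\ge c\Big(\pi_0\wedge\frac{k\lambda T}n\Big)\frac{\#\{b:v_b(\theta)\ne\omega_b\}}k .$$

*Proof.* For $(a_0,a_0')\in\{(1,1),(1,-1)\}$ let
$$K(a,a')=\tfrac12\sum_{\pm}\mathrm{kl}\big(\sigma(\pm a_0)\sigma(\pm a_0'),\ \sigma(\pm a)\sigma(\pm a')\big).$$
Let $\mathrm{dist}(a,a')$ be the $l_\infty$ distance from $(a,a')$ to $\{(a_0,a_0'),(a_0',a_0)\}$. The numbers $\sigma(a)\sigma(a')$ and $\sigma(-a)\sigma(-a')$ determine the sum and the product of $\sigma(a),\sigma(a')$. Thus $K$ vanishes only where $\mathrm{dist}=0$. The inequality
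$$\mathrm{kl}(s_0,s)\ge s_0\log(1/s)-\log2\tag{11}$$
gives $K\ge\frac12\sigma(-1)^2\max(|a|,|a'|)-\log2$. By continuity and compactness there is an absolute constant $C_0$ with
$$\mathrm{dist}\le1/50+C_0K\quad\text{on }\mathbb R^2.\tag{12}$$

Fix $\theta$. Let $K_0$ be the value of $K$ for the pair $(1,1)$ at $(\beta^Tz_0,\gamma^Tz_0)$. Let $K_b$ be the average over $l$ of the values of $K$ for the pair $(1,-1)$ at $(\beta^Tz_{b,l},\gamma^Tz_{b,l})$. Then
$$R(\theta)\ge\frac{\pi_0}2K_0+\frac1k\sum_b\Big[\frac{\pi_0}2K_b+\frac{k\lambda}{2n}\sum_{v\ne\omega_b}\mathrm{kl}\big(s_{\theta_*}(x_{b,v}),s_\theta(x_{b,v})\big)\Big].$$
For each $b$ choose $\eta\in\{\pm1\}^q$ so that $(\eta_l,-\eta_l)$ is closest to $(\beta^Tz_{b,l},\gamma^Tz_{b,l})$. Let $v_b(\theta)$ be a vector given for this $\eta$ by (V2). Ties are broken by a fixed rule.

If $K_0>1/(50C_0)$, the claim holds. Otherwise take $b$ with $v=v_b(\theta)\ne\omega_b$. If $K_b>1/(50C_0)$, the bracket is at least $c\pi_0$. If not, (12) and the second formula for $x_{b,v}$ give
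$$\beta^Tx_{b,v}\wedge\gamma^Tx_{b,v}\le T\Big(\frac38\cdot\frac{26}{25}-\frac12+\frac1{25}\Big)=-0.07\,T .$$
So $s_\theta(x_{b,v})\le e^{-0.07T}$, whereas $s_{\theta_*}(x_{b,v})\ge1/2$. By (11) and $T\ge64$, the divergence is at least $T/50$. The bracket is then at least $ck\lambda T/n$. ∎

### 3.2. Proof of Theorem 2

*Reduction.* In proving (2) we may allow $|\beta_*|_1=|\gamma_*|_1$ and a singular $\mathbb EXX^T$. Indeed, fix the estimator and the law of $X$. The likelihood and $R(\theta)$ are continuous in $\theta_*$, so by Fatou's lemma the probability in (2) is lower semicontinuous in $\theta_*$. A small perturbation within the ball therefore breaks the tie and preserves (2).

Next, mix the law of $X$ with $N(0,I)$, giving the latter weight $\epsilon$. The new risk is at least $1-\epsilon$ times the old one, and the new sample law dominates $(1-\epsilon)^n$ times the old one. For small $\epsilon$, (2) is preserved with $c/2$ in place of $c$, and $X$ has full support.

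It suffices to treat the three terms of $\underline\rho$ separately.

*The term $\Psi$.* This is the standard argument of [6, 7]. For $1\le k\le p$, the Varshamov–Gilbert lemma and its sparse version [20, Lemmas 4.7 and 4.10] give a set $W\subset\{0,\pm1\}^p$ with the following properties. Each element has $k$ nonzero entries, the squared distances between elements are at least $ck$, and $\log|W|\ge ck\log(ep/k)$.

Take $X\sim N(0,I)$, $\gamma_*=0$ and $\beta_*\in\{0\}\cup hW$, where
$$kh^2=c_1\min\{k\log(ep/k)/n,\ B^2/k,\ 1\}$$
and $c_1\le1$ is small. Then $|\beta_*|_1\le B$ and $|\beta_*|_2\le1$. For two such vectors, the event $\max(|\beta^TX|,|\beta'^TX|)>3$ carries less than half of $\mathbb E((\beta-\beta')^TX)^2$, by the Cauchy–Schwarz inequality. Since $\sigma'\ge c$ on $[-3,3]$, the functions $s_{\theta_*}$ have squared $L_2$ distances at least $ckh^2$.

The divergence of each sample law from the one with $\beta_*=0$ is at most $Cnkh^2\le Cc_1\log|W|$. Pinsker's inequality gives $R(\theta)\ge2\mathbb E(s_\theta-s_{\theta_*})^2$. By Fano's method [21, Theorem 2.5], under one of the hypotheses $R(\check\theta)>ckh^2$ with probability at least $1/2$.

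If $p\le B\sqrt n$, take $k=p$. Otherwise take $k=\lceil B\sqrt{n/\ell}\rceil\le p$, for which $\log(ep/k)\ge\ell/2$. In both cases $kh^2\ge c(1\wedge\Psi)$.

*The term $B\Lambda\wedge B^2L/n$.* By (5) we may assume $p\le n$. If $B^2L<2^{17}p$, this term is at most $C\Psi$ by (4). Otherwise let $q\ge2$ be the largest even integer not exceeding
$$\min\{p-1,\ \max(2,L/2),\ 2^{-16}B^2L/p\}.$$
Let $k$ be the largest power of two with $kq\le p-1$, and put $m=\sqrt L/2$, $\lambda=q/1280$. Then $T\ge(B/8)\sqrt{Lq/p}\ge32q$. Moreover, $p/n\le4e^{-L}$ and $2^q\le4e^{L/2}$, so (10) holds. Since $kq\ge p/3$,
$$k\lambda T/n\ge cB\sqrt{pLq}/n\ge c\,(B\Lambda\wedge B^2L/n).$$

If $q/\alpha\le1$, then $\pi_0\ge c$. Otherwise $T<qm$, so $k\lambda T/n\le CL^{3/2}e^{-L}$, while $q/\alpha=qm/T\le m$ gives $\pi_0\ge e^{-L/4}/2$. In both cases $\pi_0\ge c(1\wedge k\lambda T/n)$. By Lemma 2, it remains to show that for some $\omega$ a tenth of the $v_b(\check\theta)$ differ from $\omega_b$ with probability greater than $1/4$.

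Draw $\omega$ uniformly, fix $b$, and condition on the other components of $\omega$. Modify the experiment by setting all labels at the points $x_{b,v}$ to 1 and all labels at $-x_{b,v}$ to 0. This changes the sample with probability at most $2^q\lambda\cdot2e^{-T/8}<0.05$. In the modified experiment the likelihood of $\omega_b$ is zero if $\pm x_{b,\omega_b}$ was observed, and otherwise does not depend on $\omega_b$. The posterior is therefore uniform on the unobserved elements of $\mathcal C$.

Let $U$ be the number of unobserved elements other than $\omega_b$. Each of the $N-1$ candidates is unobserved with probability
$$\xi=(1-\lambda/n)^n\ge e^{-2\lambda}\ge N^{-1/10}.$$
These events have nonpositive covariances, since $1-2\lambda/n\le(1-\lambda/n)^2$. By Chebyshev's inequality,
$$P(U=0)\le\frac{1/\xi-1}{N-1}\le\frac{N^{1/10}-1}{N-1}\le\frac1{10}.$$
When $U\ge1$, any guess of $\omega_b$ is wrong with posterior probability at least $1/2$. So in the original experiment $P(v_b(\check\theta)\ne\omega_b)\ge0.45-0.05=0.4$. The fraction of wrong guesses has mean at least $0.4$, and hence it is at least $0.1$ with probability at least $0.3$. The same is true for some fixed $\omega$.

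*The term $\Gamma$.* Take $k=1$, $q=2$ and $\mathcal V=\mathcal C=\{(1,1),(1,-1)\}$. Put $\lambda=c_2(t\wedge n)$ and $m^2=\frac12\log(n/\lambda)$, with $c_2\le1/8$ so small that $m\ge256$. As $B\ge1$, (10) holds and $\pi_0\ge e^{-64}/2$. The two distributions coincide outside the rare points. Under one of them, therefore, $v_1(\check\theta)\ne\omega_1$ with probability at least
$$\tfrac12(1-\lambda/n)^n\ge\tfrac12e^{-t/4}>\delta,$$
where we used $\delta\le1/4$. On this event Lemma 2 gives $R(\check\theta)\ge c(1\wedge Bm\lambda/n)\ge c(1\wedge\Gamma)$. This completes the proof of (2).

*Comparison of the bounds.* For $p>n$ we use $\kappa\le C$ and (5). For $p\le n$ and $B\sqrt{\ell/n}\le p/n$, (4) gives $\overline\rho\le C\underline\rho$. In the remaining case we compare $\kappa p/n+B\Lambda$ with $p/n+(B\Lambda\wedge B^2L/n)$, using (4).

* We always have $\kappa\le C\sqrt L$ and $B\Lambda\le\sqrt L\,\sqrt{(p/n)(B^2L/n)}$. This gives the factor $C\sqrt L$.
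* If $p\le B^2/a$, then $\kappa p/n\le Ca^{-1/2}B\Lambda$ and $B\Lambda\le a^{-1/2}B^2L/n$.
* If $p\ge B^2(n/p)^a$, then $\log(e+\sqrt p/B)\ge aL/2$, so $\kappa\le C/a$. Also $B\Lambda\le(p/n)^{1+a/2}L\le Cp/(an)$.

The last two cases give the factor $C/a$. ∎

## 4. Conclusions

We have shown that joint empirical risk minimization is uniformly risk consistent exactly when some estimator of the parameters is. Outside the range (3), it attains the minimax rate up to constants whenever that rate is below one. Inside this range we have not determined the exact rate, and a gap of order at most $\sqrt L$ remains.

The lower bound concerns estimators of $\theta$ and says nothing about predictors of $S$ from outside the model. The upper bound applies to any algorithm that returns a point of the ball with nearly minimal empirical risk. Whether such a point can be found efficiently under these assumptions is a natural next question.

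## References

1. W. Rejchel, P. Teisseyre, J. Mielniczuk, Joint empirical risk minimization for instance-dependent positive-unlabeled data, arXiv:2312.16557 (2023).
2. J. Bekker, J. Davis, Learning from positive and unlabeled data: a survey, Machine Learning 109 (2020).
3. K. Furmańczyk, J. Mielniczuk, W. Rejchel, P. Teisseyre, Double logistic regression approach to biased positive-unlabeled data, ECAI, 2023.
4. C. Gong, Q. Wang, T. Liu, B. Han, J. You, J. Yang, D. Tao, Instance-dependent positive and unlabeled learning with labeling bias estimation, IEEE Trans. Pattern Anal. Mach. Intell. (2021).
5. O. Coudray, C. Keribin, P. Massart, P. Pamphile, Risk bounds for positive-unlabeled learning under the selected at random assumption, J. Mach. Learn. Res. 24 (2023).
6. A. Tsybakov, Optimal rates of aggregation, COLT, 2003.
7. G. Raskutti, M. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, IEEE Trans. Inf. Theory 57 (2011).
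8. G. Lecué, Empirical risk minimization is optimal for the convex aggregation problem, Bernoulli 19 (2013).
9. P. Bellec, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, Bernoulli 25 (2019).
10. H. Chardon, M. Lerasle, J. Mourtada, Finite-sample performance of the maximum likelihood estimator in logistic regression, arXiv:2411.02137 (2024).
11. H. Chardon, R. Pathak, N. Zhivotovskiy, Beyond modern asymptotics for log-likelihood ratios in logistic regression, arXiv:2608.02507 (2026).
12. E. Hazan, T. Koren, K. Levy, Logistic regression: tight bounds for stochastic and online optimization, COLT, 2014.
13. M. Li, P. Zhang, X. Bing, Nonparametric maximum likelihood estimation for mixtures of logistic regressions, arXiv:2611.14445 (2026).
14. T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, COLT, 2015.
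15. P. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005).
16. G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, 1980–1981.
17. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, COLT, 2020.
18. A. Maurer, A vector-contraction inequality for Rademacher complexities, ALT, 2016.
19. S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
20. P. Massart, Concentration Inequalities and Model Selection, Springer, 2007.
21. A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
22. H. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).
23. R. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978).
24. Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116 (2023).

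## Appendix A. Auxiliary results

We use the following known inequalities; see [19], and [18] for vector contraction.

**(I1)** $\mathbb E\sup_f\pm(P-P_n)f\le2\mathbb E\sup_fn^{-1}\sum_i\varepsilon_if(Z_i)$. If $h_i:\mathbb R^J\to\mathbb R$ are $A$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_v\sum_i\varepsilon_ih_i(v_i)\le\sqrt2A\,\mathbb E\sup_v\sum_{i,j}\varepsilon_{ij}v_{ij}.$$
For $J=1$ the factor $\sqrt2$ can be omitted.

**(I2)** (Talagrand, Bousquet.) Suppose $|f|\le M$ and $Pf^2\le v$ on a separable class, and let $V=\sup_f(P-P_n)f$. Then $V\le2\mathbb EV+\sqrt{2vx/n}+CMx/n$ with probability at least $1-e^{-x}$.

**(I3)** A convex $A$-Lipschitz function of $\varepsilon$, centered at its mean, is sub-Gaussian with parameter $CA$.

**(I4)** For a set $V$ of vectors let $G(V)=\sup_{v\in V\setminus\{0\}}|\varepsilon^Tv|/|v|_2$, with $\sup\emptyset=0$. Let $N(u)$ be the $u$-covering number of the vectors $v/|v|_2$. Dudley's bound gives $(\mathbb EG(V)^2)^{1/2}\le C+C\int_0^1\sqrt{\log N(u)}\,du$. In particular, $\mathbb EG(V)^2\le C\log(2|V|)$ for finite $V$.

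The next lemma controls large values of the loss. Let $F\subset\mathbb R^n$ be bounded. Define $h(u)$ as the least $h\ge0$ for which there is a set $F'$ with $\log|F'|\le h$ such that each $f\in F$ is within $u$ of some $f'\in F'$ in all but at most $h$ coordinates. Then $h(u)\le n$. Put $u(h)=\inf\{u>0:h(u)\le h\}$.

**Lemma 3.** $\mathbb E\sup_{f\in F}(\varepsilon^Tf-\tau|f|_1)\le C\int_0^nu(h)\,dh$.

*Proof.* We may assume that $F$ is finite. Put $\eta=\tau/7$, $\chi_u(x)=\mathrm{sign}(x)\mathbf 1\{|x|>u\}$ and
$$W(u)=\max_{f\in F}\sum_i\Big[\varepsilon_i\chi_u(f_i)-\eta|\chi_u(f_i)|-2\cdot\mathbf 1\{||f_i|-u|\le\eta u\}\Big].$$
We have $\int_0^\infty\chi_u(x)du=x$ and $\int_0^\infty\mathbf 1\{||x|-u|\le\eta u\}du\le3\eta|x|$. Hence the supremum in the lemma is at most $\int_0^\infty W(u)du$.

Let $F'$ be the set in the definition of $h(\eta u)$. If $|f_i-f_i'|\le\eta u<||f_i|-u|$, then $\chi_u(f_i)=\chi_u(f_i')$. At any other coordinate, replacing $f_i$ by $f_i'$ changes $\varepsilon_i\chi_u-\eta|\chi_u|$ by at most 2. Thus
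$$W(u)\le2h(\eta u)+\max_{f'\in F'}A_{f'},\qquad A_{f'}=\sum_i\big[\varepsilon_i\chi_u(f_i')-\eta|\chi_u(f_i')|\big].$$
Since $\cosh(2\eta)\le e^{2\eta^2}$, we have $\mathbb E\exp(2\eta A_{f'})\le1$. The expected maximum is therefore at most $h(\eta u)/(2\eta)$. We integrate over $u$ and use $\int_0^\infty h(u)du=\int_0^nu(h)dh$. ∎

The following lemma combines Dudley's random separation argument [23] with Warren's theorem [22]. Related covering bounds can be found in [24].

**Lemma 4.** *Let $\Pi:\mathbb R^d\to\mathbb R^n$ be a polynomial map of degree at most $D$, where $D\ge1$, and let $0<u\le1$. The vectors $\Pi(\theta)/|\Pi(\theta)|_2$ with $\Pi(\theta)\neq0$ have $\log N(u)\le Cd\log(eD/u)$.*

*Proof.* Take $N\ge2$ such vectors at mutual distances at least $u$. A uniformly random hyperplane through the origin strictly separates a given pair with probability at least $u/\pi$. By a union bound, some $J=d+\lceil2\pi u^{-1}\log N\rceil$ hyperplanes avoid all the vectors and separate all pairs. We thus obtain $J$ polynomials with at least $N$ strict sign patterns.

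Warren's theorem states that $J\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(4eDJ/d)^d$ strict sign patterns. So $x=(\log N)/d$ satisfies $x\le\log(CD(1+x)/u)$, which gives the claim. ∎

**Lemma 5.** *For real $a,b,u,v$ and an integer $D\ge1$, the Taylor polynomial of degree $D-1$ of $\phi(\cdot,\cdot,s)$ at $(a,b)$ has error at most $(32\Delta)^D$ at $(a+u,b+v)$, where $\Delta=|u|+|v|$.*

*Proof.* We have
$$\phi(a,b,s)=\log(1+e^{-a})+\log(1+e^{-b})-(1-s)\log(e^{-a}+e^{-b}+e^{-a-b}).$$
Let $\Delta>0$ and let $z$ be complex with $|z|\le1/(2\Delta)$. Passing to $(a+zu,b+zv)$ multiplies the argument of each logarithm by a number within $e^{1/2}-1<0.65$ of one. Hence $\phi(a+zu,b+zv,s)-\phi(a,b,s)$ is analytic and bounded by 4 on this disc. By Cauchy's estimate, its $j$-th coefficient is at most $4(2\Delta)^j$ in absolute value.

For $\Delta\le1/4$ the error at $z=1$ is at most $8(2\Delta)^D$. For $\Delta>1/4$ the Lipschitz property bounds it by $\Delta+4\sum_{j=1}^{D-1}(2\Delta)^j\le5(4\Delta)^D$. ∎

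## Appendix B. Proof of Lemma 1

*Step 1: preparation.* As in [1], vector contraction and the sub-Gaussian maximal inequality give $\Omega\le CB\sqrt{\log(2p)/n}$. This proves the lemma in two cases.

* If $p>n^2$, then $\sqrt{\log(2p)/n}\le C\Lambda$.
* If $B\sqrt n<\sqrt\ell$, then $p\le(1+\sqrt\ell)e^\ell$, so $\log(2p)\le C\ell$. Moreover, $B\sqrt{\ell/n}\le\ell/n\le2p/n$.

From now on $p\le n^2$ and $B\sqrt n\ge\sqrt\ell$.

Let $\nu\ge1$ be the least number with $n^{-1}\sum_i\exp(X_{ij}^2/\nu^2)\le2$ for all $j$. Assumption 2 implies $\mathbb E\exp(X_{ij}^2/4)\le\sqrt2$. So $V_j=n^{-1}\sum_i\exp(X_{ij}^2/16)$ has a bounded mean and a fourth central moment at most $C/n^2$. As $p\le n^2$, we get $\mathbb E\max_jV_j\le C$. Jensen's inequality gives $\nu^2\le16\max(1,\log_2\max_jV_j)$, and hence
$$\mathbb E\nu\le C.\tag{13}$$

We now condition on the sample and regard $f_\theta$ and $\Delta_\theta$ as vectors in $\mathbb R^n$. Write $\|v\|_m=(n^{-1}\sum_i|v_i|^m)^{1/m}$. For $m\ge2$, every column of the design matrix has $\|\cdot\|_m\le C\nu\sqrt m$, so
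$$\|\Delta_{\theta-\theta'}\|_m\le C\nu\sqrt m\,|\theta-\theta'|_1.\tag{14}$$

Let $\mathcal N_k\subset\Theta$ consist of the points $\theta_*+(B/k)\sum_{l\le k}v_l$ with $v_l\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_{2p}\}$. Since $|\mathcal N_k|\le\binom{4p+k}k$,
$$\log|\mathcal N_k|\le C\big[k\log(e+p/k)\wedge p\log(e+k/p)\big].\tag{15}$$
Given $\theta\in\Theta$, draw the $v_l$ independently from one distribution with mean $(\theta-\theta_*)/B$. This gives a random $\bar\theta\in\mathcal N_k$ with mean $\theta$. For independent identically distributed $\zeta_l$ and $m\ge2$, the Marcinkiewicz–Zygmund inequality reads
$$\mathbb E\Big|k^{-1}\sum_l(\zeta_l-\mathbb E\zeta_l)\Big|^m\le(C\sqrt{m/k})^m\,\mathbb E|\zeta_1|^m.$$
We apply it to both linear predictors at each $X_i$ and average over $i$, which gives
$$\big(\mathbb E_{\bar\theta}\|\Delta_{\theta-\bar\theta}\|_m^m\big)^{1/m}\le CB\nu m/\sqrt k.\tag{16}$$

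Let $g_\theta$ be $f_\theta$ clipped to $[-1,1]$. Then $\sum_iH(f_{\theta,i})=|f_\theta-g_\theta|_1+|g_\theta|_2^2$. Therefore $n\Omega\le\mathbb E(\Omega_1+\Omega_2)$, where
$$\Omega_1=\mathbb E_\varepsilon\sup_\Theta\big[\varepsilon^T(f_\theta-g_\theta)-\tau|f_\theta-g_\theta|_1\big],\qquad\Omega_2=\mathbb E_\varepsilon\sup_\Theta\big[\varepsilon^Tg_\theta-\tau|g_\theta|_2^2\big].$$
Both $g_\theta$ and $f_\theta-g_\theta$ satisfy (6).

*Step 2: $\Omega_1\le C\nu nB\Lambda$.* We apply Lemma 3 to $F=\{f_\theta-g_\theta:\theta\in\Theta\}$. Let $m=m_h=2\log(e+n/h)$. By Markov's inequality, at most $h$ coordinates of a vector $v$ exceed $e\|v\|_m$ in absolute value. This yields three bounds:
$$\begin{aligned}
&\text{(i)}&&u(h)\le CB\nu\sqrt{m_h}\,e^{-h/(2p)}&&\text{for all }h>0,\\
&\text{(ii)}&&u(h)\le CB\nu\,m_h\sqrt{\log(e+p/h)/h}&&\text{for }h\le p,\\
&\text{(iii)}&&u(h)\le CB\nu Lp^{-1/2}e^{-ch/p}&&\text{for }h\ge p.
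\end{aligned}$$

For (i), use (14) and an $l_1$ net of $\Theta$ with radius $3Be^{-h/(2p)}$ and at most $e^h$ points.

For (ii), take $k=\lfloor ch/\log(e+p/h)\rfloor$ with $c$ small. If $k\ge1$, then (15) gives $\log|\mathcal N_k|\le h$ and we apply (16). If $k=0$, then (ii) follows from (i).

For (iii), take $k=\lceil pe^{2ch/p}\rceil$. If $c$ is small and $h\ge C_2p$ for a large constant $C_2$, then again $\log|\mathcal N_k|\le h$ and we apply (16). For $p\le h\le C_2p$ we use $u(h)\le u(p)$ and (ii).

Let $p\le n$. Since $m_h\le2L+2(\log(p/h))_+$, bound (i) gives $\int_0^nu(h)dh\le CB\nu p\sqrt L$. Bounds (ii) and (iii) give $\int_0^nu(h)dh\le CB\nu\sqrt pL$. The smaller of the two is $C\nu nB\Lambda$. For $p>n$, bound (ii) and the substitution $h=nx$ give $CB\nu\sqrt{n\log(e+p/n)}$, as required.

*Step 3: $\Omega_2\le C\nu B\sqrt{n\ell}$.* Take $k=\lceil B\sqrt{n/\ell}\rceil\le2B\sqrt{n/\ell}$. Then $p/k\le2\sqrt\ell\,p/(1+B\sqrt n)$, so $h:=\log|\mathcal N_k|\le Ck\ell$. Let $a=CB\nu\sqrt{n/k}$ be $\sqrt n$ times the right-hand side of (16) for $m=2$. The cells
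$$\Theta(\theta')=\{\theta\in\Theta:|\Delta_{\theta-\theta'}|_2\le a\},\qquad\theta'\in\mathcal N_k,$$
cover $\Theta$. Put $G=G(\{g_{\theta'}:\theta'\in\mathcal N_k\})$ and $A_{\theta'}=\sup_{\theta\in\Theta(\theta')}\varepsilon^T(g_\theta-g_{\theta'})$. For $\theta\in\Theta(\theta')$,
$$\varepsilon^Tg_\theta-\tau|g_\theta|_2^2\le G(|g_\theta|_2+a)-\tau|g_\theta|_2^2+A_{\theta'}\le\frac{G^2}{4\tau}+aG+A_{\theta'}.$$

Write $\mathbb X\theta=(\beta^TX_i,\gamma^TX_i)_{i\le n}\in\mathbb R^{2n}$, and let $\varepsilon'$ be a Rademacher vector in $\mathbb R^{2n}$. For $\theta\in\Theta(\theta')$ we have $\mathbb E_{\bar\theta}|\mathbb X(\bar\theta-\theta')|_2\le2a$. Hence
$$\varepsilon'^T\mathbb X(\theta-\theta')=\mathbb E_{\bar\theta}\,\varepsilon'^T\mathbb X(\bar\theta-\theta')\le2a\,G\big(\mathbb X(\mathcal N_k-\theta')\big),$$
where the last factor is computed with $\varepsilon'$. By (I1) and (I4), $\mathbb E_\varepsilon A_{\theta'}\le Ca\sqrt h$. Each $A_{\theta'}$ is convex and $a$-Lipschitz in $\varepsilon$, so (I3) gives $\mathbb E_\varepsilon\max_{\theta'}A_{\theta'}\le Ca\sqrt h$. Consequently, $\Omega_2\le C(h+a\sqrt h)\le C\nu B\sqrt{n\ell}$.

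*Step 4: $\Omega_2\le C(\nu\kappa p+nB\Lambda)$.* For $p>n$ this follows from $\Omega_2\le n$. Let $p\le n$, and put $K=32/\tau$ and $D=\lceil L/\log(e+\sqrt p/B)\rceil$. Then $\log(eD)\le C\kappa$ and $(n/p)^{1/D}\le e+\sqrt p/B$.

Take $k=\lceil C_3(B\nu D)^2(n/p)^{2/D}\rceil$ with $C_3$ large. Since $k/p\le C\nu^2D^2(1+B/\sqrt p)^2$, (15) gives
$$\log|\mathcal N_k|\le C(\nu\kappa p+B\sqrt p).\tag{17}$$
By (16) with $m=2D$, for each $\theta\in\Theta$ there is $\theta'\in\mathcal N_k$ such that $\Delta=\Delta_{\theta-\theta'}$ satisfies $\|K\Delta\|_{2D}\le(p/n)^{1/D}$. The vector $\xi$ with $\xi_i=(K\Delta_i)^D$ then has $\|\xi\|_2\le p/n$. In particular, $|\xi|_1\le p$ and $|\xi|_2\le\sqrt p$.

For $\theta'\in\mathcal N_k$ define a polynomial map $\Pi^{\theta'}:\mathbb R^{2p}\to\mathbb R^n$ as follows. If $|f_{\theta',i}|\le1/2$, its $i$-th coordinate is the Taylor polynomial of degree $D-1$ of $\theta\mapsto f_{\theta,i}$ at $\theta'$. Otherwise its $i$-th coordinate is the constant $g_{\theta',i}$. We claim that $\Pi=\Pi^{\theta'}(\theta)$ satisfies
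$$|g_{\theta,i}-\Pi_i|\le\tfrac\tau2g_{\theta,i}^2+2\xi_i.\tag{18}$$

If $|f_{\theta',i}|\le1/2$, then $|f_{\theta,i}-\Pi_i|\le\xi_i$ by Lemma 5, and $|g_{\theta,i}-f_{\theta,i}|\le(\Delta_i-1/2)_+\le\xi_i$. If $|f_{\theta',i}|>1/2$, the left-hand side of (18) is at most $\Delta_i$. For $\Delta_i\ge1/K$ this is at most $\xi_i$. For $\Delta_i<1/K$ we have $|g_{\theta,i}|\ge1/4$, so $\Delta_i\le16g_{\theta,i}^2/K=\tau g_{\theta,i}^2/2$. This proves (18), and hence $|\Pi|_2\le2|g_\theta|_2+2\sqrt p$.

Let $V$ be the union of the images of the maps $\Pi^{\theta'}$, $\theta'\in\mathcal N_k$. By (18),
$$\varepsilon^Tg_\theta-\tau|g_\theta|_2^2\le2G(V)(|g_\theta|_2+\sqrt p)-\tfrac\tau2|g_\theta|_2^2+2p\le C\big(G(V)^2+p\big).$$
Lemma 4 and (I4) give $\mathbb E_\varepsilon G(V)^2\le C(\log|\mathcal N_k|+p\log(eD))$. The claim of this step follows from (17) and $\sqrt p\le n\Lambda$.

Finally, we take expectations over the sample in Steps 2–4, use (13), and keep the smaller of the two bounds on $\mathbb E\Omega_2$. This proves Lemma 1. ∎
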